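# How Far Can Fast-Lip Get Past the Convex Relaxation Barrier?

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate that relaxes each ReLU separately cannot beat the layer-wise linear program LP-Full. Fast-Lip, which bounds the gradient by interval arithmetic, is not subject to this barrier and occasionally exceeds it in experiments. We determine how much it can gain. For networks with $m$ layers, $d$ inputs and any width, we show that (1) the largest ratio between the $\ell_p$ radii certified by Fast-Lip and by LP-Full is, up to absolute constants,

$$d^{1/p}\,\min\{d,\lceil\ln m\rceil\}^{-1/(2p)}\;m^{d/(2d+2)};$$

(2) for $\ell_\infty$ and $d\ge 2m$, the ratio lies between $\sqrt{2m}-2$ and $\sqrt{2m}$; (3) multiplying the interval matrices in the opposite order, which was proposed as a speed-up, removes the dependence on depth and leaves a ratio between $d^{1/p}$ and $2d^{1/p}$. In addition, we show that linear bound propagation on the gradient can beat LP-Full by a factor exponential in the depth.

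## 1 Introduction

The robustness of a classifier at a point is measured by the distance $r_0$ to the nearest adversarial example. Computing $r_0$ is NP-hard for ReLU networks (Katz et al., 2017), so one looks for certified lower bounds.

Weng et al. (2018) gave two such bounds. **Fast-Lin** encloses each ReLU between two parallel lines. **Fast-Lip** encloses the gradient in a box and divides the margin by the resulting Lipschitz bound. Their expensive baseline, **LP-Full**, replaces each ReLU by its convex hull and solves two convex programs per neuron to find the ranges.

Fast-Lin never beats LP-Full, and Salman et al. (2019) extended this observation to a large family of methods. They called it the *convex relaxation barrier*, and noted that Lipschitz certificates lie outside their framework. The tables of Weng et al. already contain an exception. On a two-layer MNIST network with $\ell_1$ distortion, Fast-Lip certifies an average radius of 4.86 and LP-Full only 4.68. No such reversal appears there for $\ell_2$ or $\ell_\infty$, and depth seems only to hurt Fast-Lip.

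How large can the reversal be, and is it confined to shallow networks and $\ell_1$? Our contributions are:

- We determine the worst-case advantage of Fast-Lip over LP-Full for every depth, input dimension and $p$, up to absolute constants (Theorem 3.5). It is bounded independently of width and weights. It is unbounded in depth for every norm, and is of order $m^{1/4}$ even with one input.
- For $\ell_\infty$ in high dimension, we find the advantage to within an additive 2 (Theorem 3.6). On the networks giving the lower bound, Fast-Lip returns $r_0$ exactly.
- We show that the left-to-right version of Fast-Lip gains at most $2d^{1/p}$ at any depth, and that the constant 2 is optimal for $\ell_\infty$ (Theorem 3.11). In contrast, a later refinement of Fast-Lip can gain exponentially (Proposition 3.13).

## 2 Background and related work

### 2.1 The convex relaxation barrier

The hull of a single ReLU was used by Ehlers (2017) and by Wong and Kolter (2018). Salman et al. (2019) compared the methods built on it.

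Several stronger relaxations are known. Raghunathan et al. (2018) proved a dimension-dependent gap between semidefinite and linear programming. Behl et al. (2021) and Chiu et al. (2025) exploit the shape of the simplex and of the $\ell_2$ ball. The factor $d^{1/p}$ in our lower bounds is this known loss from replacing a ball by a box.

Baader et al. (2024) showed that the single-neuron hull cannot treat a multivariate maximum precisely. Mao et al. (2024) showed that even multi-neuron relaxations can have unbounded relative error. Both works compare a relaxation with the true function. We compare two efficient certificates on the same network, and we know of no earlier bound on how far Fast-Lip can exceed the barrier.

### 2.2 Bounding local Lipschitz constants

Fast-Lip is an instance of the mean value form of interval analysis (Moore, 1966). It was refined by RecurJac (Zhang et al., 2019), and then by Shi et al. (2022), who apply linear bound propagation to the chain rule.

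### 2.3 Techniques

The envelopes in our upper bound are those of McCormick (1976). Counting caps of a paraboloid is classical in the approximation of convex sets and functions (Dudley, 1974; Bronshtein, 1976). Our potential, an expected maximum after a random tilt, is modelled on the perturbed-leader method (Kalai and Vempala, 2005). The proofs below do not assume results from these works.

## 3 Comparison guarantees for ReLU networks

**Overview of our results.** Section 3.1 defines the certificates and the ratio between them. Section 3.2 treats the standard Fast-Lip, Section 3.3 treats the reversed order, and Section 3.4 discusses stronger methods. Proofs are in the appendices.

### 3.1 ReLU networks and their certificates

An $m$-layer network, $m\ge2$, has input $h^{(0)}=x\in\mathbb R^d$ and computes

$$z^{(k)}=W^{(k)}h^{(k-1)}+b^{(k)}\quad(k\le m),\qquad h^{(k)}=\sigma(z^{(k)})\quad(k<m),$$

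where $\sigma(t)=\max(t,0)$. The scalar output $g=z^{(m)}$ is the margin between two classes. We place the data point at the origin and assume $g(0)>0$. Throughout, $1\le p\le\infty$, $1/p+1/q=1$, and $B$ is the unit $\ell_p$ ball.

**Definition 3.1 (LP-Full).** The set $P(\epsilon)$ consists of all assignments to $x,z,h$ that satisfy $\|x\|_p\le\epsilon$, the affine equations above, and

$$(z,h)\in\operatorname{conv}\{(t,\sigma(t)):l\le t\le u\}$$

for each hidden neuron. Here $l$ and $u$ are the minimum and maximum of $z$ under the constraints of the earlier layers. The certified radius is $\beta_{\rm LP}=\sup\{\epsilon:\min_{P(\epsilon)}g>0\}$.

A feasible assignment to the first layers can always be extended by setting $h=\sigma(z)$. Hence $P(\epsilon)$ contains every true run of the network on the ball, and $[l,u]$ is the range of $z$ on $P(\epsilon)$.

The hull grows with its interval. Induction over the layers therefore gives $P(r)\subseteq P(\epsilon)$ for $r\le\epsilon$. It also shows that the intervals of Fast-Lin contain those of LP-Full.

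Fast-Lip labels each hidden neuron *active*, *inactive* or *uncertain*, using the intervals of Fast-Lin at radius $\epsilon$. Call a labeling *admissible at $\epsilon$* if, on $P(\epsilon)$, active neurons have $z\ge0$ and inactive neurons have $z\le0$. The labeling from Fast-Lin is admissible. Our upper bounds hold for every admissible labeling.

**Definition 3.2 (Fast-Lip).** Let $\Lambda^{(k)}$ be diagonal, with entry $1$, $0$ or $[0,1]$ for an active, inactive or uncertain neuron. Evaluate

$$W^{(m)}\Lambda^{(m-1)}W^{(m-1)}\cdots\Lambda^{(1)}W^{(1)}$$

in interval arithmetic, one factor at a time, to get a box $J\subset\mathbb R^d$. With $L=\max_{s\in J}\|s\|_q$, the certified radius is $\min\{\epsilon,g(0)/L\}$. Its supremum over $\epsilon$ is denoted $\beta_{\rm RL}$ for evaluation from right to left, and $\beta_{\rm LR}$ for evaluation from left to right.

Right to left is the order in the algorithm of Weng et al. Left to right is their suggested speed-up.

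**Definition 3.3 (Advantage).** Let $\alpha_p^{\rm RL}(m,d)$ be the least $\alpha$ such that $\beta_{\rm RL}\le\alpha\beta_{\rm LP}$ for all $m$-layer networks with $d$ inputs. Define $\alpha_p^{\rm LR}(m,d)$ in the same way.

Our constructions pass a value $y$ through a layer by a *carrier*, that is, as $\sigma(y+C)-C$. The offsets $C$ are chosen layer by layer, so large that Fast-Lin and LP-Full find every carrier active at the radii in question.

**Lemma 3.4.** The following hold for either order.

(a) Let $K\ge1$. Suppose that $g(0)-\min_{P(1)}g\le KL$ for all networks and all labelings admissible at radius 1. Then the advantage is at most $K$.

(b) Suppose that a network $f$ has $\max_{P(1)}f\ge f(0)+\Gamma$ with $\Gamma>0$. Suppose also that Fast-Lip returns at most $L>0$ when its carriers are labeled active and its other neurons uncertain. Then the advantage is at least $\Gamma/L$.

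### 3.2 Order 1 (right to left): a polynomial advantage in the depth

Put

$$\kappa=\min\{d,\lceil\ln m\rceil\},\qquad F=\kappa^{-1/(2p)}\,m^{d/(2d+2)}.$$

**Theorem 3.5 (Advantage of Fast-Lip).** There are absolute constants $c_1,c_2>0$ such that, for all $m\ge2$, $d\ge1$ and $1\le p\le\infty$,

$$c_1\,d^{1/p}F\;\le\;\alpha_p^{\rm RL}(m,d)\;\le\;c_2\,d^{1/p}F .$$

In particular, the advantage for $\ell_\infty$ is of order $m^{1/4}$ with one input, $m^{1/3}$ with two inputs, and $\sqrt m$ once $d\ge\ln m$. For large $d$ we can identify the constant.

**Theorem 3.6 (Sharp constant).** For all $m,d,p$ we have $\alpha_p^{\rm RL}(m,d)\le\sqrt{2m}\,d^{1/p}$. If $d\ge2m$, then

$$\sqrt{2m}-2\;\le\;\alpha_\infty^{\rm RL}(m,d)\;\le\;\sqrt{2m}.$$

#### 3.2.1 Upper bounds via randomly tilted envelopes

We first give the intuition. Enclose a neuron between a lower and an upper function of $x$, with slopes of order 1 and a gap $\Gamma\gg1$. Suppose that the lower function dips to depth $\delta$ below zero. Relaxing the ReLU lifts the upper function by about $\delta/\Gamma$. The ReLU also removes the dip, which lifts a suitable average of the lower function by about $\delta^{1+d/2}$. Only dips with $\delta\lesssim\Gamma^{-2/d}$ can thus widen the gap, and reaching a gap $\Gamma$ takes about $\Gamma^{2+2/d}$ layers.

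The next definition supplies an average that also behaves well under sums of neurons.

**Definition 3.7 (Tilt).** Let $\lambda\ge0$, and let $\xi\in\mathbb R^d$ be random with $\mathbb E|\xi_j|\le1$ for all $j$. For $\rho\in\mathbb R_{\ge0}^d$, put

$$\psi_\rho(x)=\sum_j\rho_j\big(\xi_jx_j-\tfrac\lambda2x_j^2\big).$$

We call $(\lambda,\xi)$ a *$(\tau,N)$-tilt* if the following holds. For all $\rho$, all $c$ with $|c_j|\le\rho_j$, and all $x^*\in B$, the function $\omega(x)=c\cdot x+\psi_\rho(x)$ satisfies

$$\Pr\Big[\max_B\omega-\omega(x^*)\le\tau\|\rho\|_1\Big]\ge1/N .$$

**Theorem 3.8.** If a $(\tau,N)$-tilt exists with $0<\tau\le4$, then

$$\alpha_p^{\rm RL}(m,d)\le d^{1/p}\big(13N+3\sqrt{m\tau}\big).$$

**Lemma 3.9.** Tilts exist with

(a) $\tau=4k^{-1/p}$ and $N=e^{k/e}$, for every $k\ge1$;

(b) $\tau=t^2d^{-1/p}/2$ and $N=(e^3/t)^d$, for every $0<t\le1$.

#### 3.2.2 Lower bounds via running maxima

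Let $\ell_0,\dots,\ell_{m-1}$ be affine functions with gradients $v_0,\dots,v_{m-1}$. The *running maximum network* passes $x$ along by carriers and has one further neuron in each hidden layer:

$$h_0=0,\qquad h_i=\sigma\big(h_{i-1}+\ell_{i-1}(x)-\ell_i(x)\big).$$

On a true run, $h_i+\ell_i(x)$ equals $M_i(x)=\max_{j\le i}\ell_j(x)$. The output is $h_{m-1}+\ell_{m-1}(x)$.

**Lemma 3.10.** The right-to-left box of this network lies in the smallest box containing $v_0,\dots,v_{m-1}$.

Suppose moreover that each $\ell_i-M_{i-1}$ takes both signs on $B$, and let $\delta_i=\max_B(\ell_i-M_{i-1})$. For given $x\in B$, the largest value of $h_i+\ell_i(x)$ on $P(1)$ is an affine function $U_i(x)$. Its gradient $a_i$ and its value at 0 are determined by $U_0=\ell_0$ and

$$A_i=\|a_{i-1}-v_i\|_q,\qquad u_i=U_{i-1}(0)-\ell_i(0)+A_i,\qquad \eta_i=\frac{\delta_i}{u_i+\delta_i}\in(0,1),$$

$$U_i(0)=U_{i-1}(0)+\eta_iA_i,\qquad a_i=(1-\eta_i)a_{i-1}+\eta_iv_i. \tag{1}$$

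Thus Fast-Lip pays only for the box spanned by the slopes. LP-Full pays for the whole length of the path $a_0,a_1,\dots$ inside that box.

### 3.3 Order 2 (left to right): a bounded advantage at every depth

**Theorem 3.11.** For all $m\ge2$, $d\ge1$ and $1\le p\le\infty$,

$$d^{1/p}\le\alpha_p^{\rm LR}(m,d)\le2d^{1/p}.$$

Moreover, $\sup_{m,d}\alpha_\infty^{\rm LR}(m,d)=2$.

So the speed-up can cost accuracy. On the networks behind Theorem 3.6, it shrinks the certified radius by a factor of at least $\sqrt{m/2}-1$.

### 3.4 Discussions

By the usual direct-sum argument, the advantage of Fast-Lip survives branching.

**Corollary 3.12.** For every $m\ge8$ and $n\ge1$ there is an $m$-layer network of width $O(mn)$ with the following properties. Fast-Lip certifies its exact $\ell_\infty$ radius $r_0\ge\sqrt{2m}-2$. Any branch-and-bound procedure that splits uncertain ReLUs and bounds its nodes by LP-Full needs at least $2^{n/2}$ leaves to certify radius 2.

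Our upper bounds do not extend to all Lipschitz certificates. The method of Shi et al. (2022) bounds the derivatives $\partial g/\partial h$ layer by layer, by back-substitution through the chain rule. We need only one of its rules. If the derivative $\nu=\partial g/\partial h$ at an uncertain neuron has been shown to satisfy $\nu\ge0$, or to satisfy $\nu\le0$, then $\partial g/\partial z$ is enclosed between the linear functions $0$ and $\nu$.

**Proposition 3.13.** For every $s\ge1$ there is a network with one input, width at most 16 and $3s+1$ layers on which the Lipschitz bound of Shi et al. certifies a radius of at least $2(9/8)^s\beta_{\rm LP}$.

## 4 Conclusions

We have determined how far Fast-Lip can exceed the convex relaxation barrier. Depth contributes a bounded factor in one order of multiplication, and a power of $m$ between $1/4$ and $1/2$ in the other. Tracking linear dependencies between derivatives allows an exponential factor. These are worst-case results. We have not run experiments, and we make no claim about the size of the advantage on trained networks.

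## Appendix A. Preliminaries

### A.1 Proof of Lemma 3.4

(a) Suppose that Fast-Lip certifies $\beta=\min\{\epsilon,g(0)/L\}$, and let $0<r<\beta/K$. Its labeling is admissible at $r$, because $P(r)\subseteq P(\epsilon)$. Apply the hypothesis to the network $x\mapsto g(rx)$. This gives $g(0)-\min_{P(r)}g\le KrL<g(0)$, so $\beta_{\rm LP}\ge r$.

(b) Take $g=\Gamma+f(0)-f$. LP-Full fails at radius 1, so $\beta_{\rm LP}\le1$. Relabeling an uncertain neuron as active or inactive can only shrink the intervals. Hence Fast-Lip, run with $\epsilon=\Gamma/L$, certifies $\Gamma/L$. ∎

### A.2 Boxes

Right-to-left evaluation assigns a box $J=\prod_j[c_j-\rho_j,c_j+\rho_j]$ to each input, pre-activation and activation. We write $R=\|\rho\|_1$. The rules are:

- The input $x_j$ has $c=e_j$ and $\rho=0$.
- If $z=\sum_iw_ih_i+b$, then $c=\sum_iw_ic^i$ and $\rho=\sum_i|w_i|\rho^i$. In particular $R=\sum_i|w_i|R^i$.
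- An active neuron keeps its box, and an inactive one gets $\{0\}$.
- An uncertain neuron replaces $J$ by the smallest box $J'$ containing $J$ and $0$.

In the last case, $|c'_j-c_j|\le\rho'_j-\rho_j$ and $|c'_j|\le\rho'_j$. At the output, Hölder's inequality gives

$$\|c\|_1+R\le d^{1/p}L. \tag{2}$$

## Appendix B. The upper bound in Theorem 3.5

### B.1 Proof of Theorem 3.8

Fix a labeling admissible at radius 1, and write $P=P(1)$.

**Envelopes.** For each quantity $y$ in the network we define continuous functions $\underline y,\overline y$ on $B$ such that $\underline y(x)\le y\le\overline y(x)$ on $P$.

For the input $x_j$, both are $x_j$. For $z=\sum_iw_ih_i+b$, put

$$\overline z=b+\sum_{w_i>0}w_i\overline h_i+\sum_{w_i<0}w_i\underline h_i,$$

and define $\underline z$ symmetrically. An active neuron keeps the envelopes of $z$. An inactive neuron has both envelopes equal to zero.

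For an uncertain neuron, let $l=\min_B\underline z$ and $u=\max_B\overline z$. If $l\ge0$, keep the envelopes. Otherwise, if $u\le0$, set both to zero. If $l<0<u$, put

$$\underline h=\sigma(\underline z),\qquad \overline h=\overline z+\eta(u-\overline z),\qquad \eta=\frac{-l}{u-l}. \tag{3}$$

These bounds are valid because $[l,u]$ contains the interval of LP-Full, and because $\sigma$ and its chord over $[l,u]$ are nondecreasing.

At an uncertain neuron, each envelope is composed with a function whose slopes lie in $[0,1]$. By induction, each envelope $\varphi$ of a quantity with box $J$ therefore satisfies

$$\varphi(x)-\varphi(x')\in\{s\cdot(x-x'):s\in J\}\qquad(x,x'\in B). \tag{4}$$

**The potential.** Let $\Gamma(y)=\overline y(0)-\underline y(0)$, and define

$$\Phi(y,J)=\mathbb E\max_{x\in B}\big[\overline y(x)-c\cdot x+\psi_\rho(x)\big]+\mathbb E\max_{x\in B}\big[-\underline y(x)+c\cdot x+\psi_\rho(x)\big].$$

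Since $B\subseteq[-1,1]^d$, we have $\mathbb E\max_B\psi_\rho\le R$. The potential has three properties.

1. If (4) holds for $J$, then $\Gamma\le\Phi\le\Gamma+4R$. For the first inequality take $x=0$. For the second use $|\varphi(x)-\varphi(0)-c\cdot x|\le R$.
2. If $z=\sum_iw_ih_i+b$, then $\Phi(z)\le\sum_i|w_i|\Phi(h_i)$, each potential being taken with its own box. Indeed, $\psi_\rho$ is linear in $\rho$ and maxima are subadditive. The bias cancels, and negation exchanges the two terms.
3. If $J'\supseteq J$, then $\Phi(y,J')\le\Phi(y,J)+4(R'-R)$. This follows from $\|c'-c\|_1\le R'-R$ and $\psi_{\rho'}=\psi_\rho+\psi_{\rho'-\rho}$.

Set $T_0=4N+4$ and $T_k=T_{k-1}+4\tau/T_{k-1}$. We claim that every activation in layer $k$ satisfies

$$\Phi\le(T_k+4)R. \tag{5}$$

For the inputs, both sides vanish. Assume (5) for layer $k-1$. By property 2, each pre-activation in layer $k$ has $\Phi\le(T_{k-1}+4)R$. This settles active neurons, and inactive neurons have $\Phi=0$.

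**An uncertain neuron.** Replace the box of $z$ by the enlarged box of $h$, which we now call $J$. By property 3, we still have $\Phi(z,J)\le(T_{k-1}+4)R$. If $l\ge0$, nothing else changes. If $u\le0$, property 1 gives $\Phi(h,J)\le4R$.

Suppose then that $l<0<u$, and put $\delta=-l$. Here $R>0$. Otherwise $J=\{0\}$ and $\Gamma(z)=0$, so both envelopes would be the same constant.

Since $0\in J$, every $s\in J$ has $\|s\|_1\le2R$. By (4), $u-\overline z\le4R$ on $B$. The step (3) therefore raises the first term of $\Phi$ by at most $4\eta R$.

For the second term, let $\omega(x)=c\cdot x+\psi_\rho(x)$, and let $x^*$ minimize $\underline z$. For every value of $\xi$, the maximum does not increase in the step (3). It is at least $\delta+\omega(x^*)$ before the step, and at most $\max_B\omega$ after it. By Definition 3.7, it falls by at least $\delta-\tau R$ with probability at least $1/N$. Thus

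$$\Phi(h,J)\le\Phi(z,J)+\frac{4R\delta}{u-l}-\frac{(\delta-\tau R)_+}{N}. \tag{6}$$

Write $\Phi(z,J)=(T+4)R$, so that $T\le T_{k-1}$.

If $T<4N$, then (6) and $\delta\le u-l$ give $\Phi(h,J)\le(T+8)R\le(T_0+4)R$.

If $T\ge4N$, then $1/N\ge4/T$. Property 1 also gives $u-l\ge\Gamma(z)\ge TR$. The increase in (6) is then at most

$$\frac4T\big(\delta-(\delta-\tau R)_+\big)\le\frac{4\tau}TR .$$

Because $\tau\le4$, the map $T\mapsto T+4\tau/T$ is increasing for $T\ge4$. This proves (5).

**The output.** Since $T_{k-1}\ge8$ and $\tau\le4$, we have $T_k^2\le T_{k-1}^2+9\tau$. Hence $T_{m-1}\le4N+4+3\sqrt{m\tau}$.

On $P$, (4) gives $g\ge\underline g(0)-L$. Also $g(0)\le\overline g(0)$. Using properties 1 and 2, and then (2), we get

$$g(0)-\min_Pg\le\Gamma(g)+L\le(T_{m-1}+4)R+L\le d^{1/p}L\big(4N+9+3\sqrt{m\tau}\big).$$

As $N\ge1$, Lemma 3.4(a) completes the proof. ∎

### B.2 Proof of Lemma 3.9

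We may assume $R=\|\rho\|_1>0$.

(a) Take $\lambda=0$, and let $\xi$ be uniform on $[-1,1]^d$. Then $\omega(x)=\theta\cdot x$. The $\theta_j$ are independent, and $\theta_j$ is uniform on an interval of length $2\rho_j$ containing 0. For $\rho_j>0$, the inequality $\ln s\le s/e$ gives

$$\Pr\big[|\theta_j|\le2R/k\big]\ge\min\Big\{1,\frac R{k\rho_j}\Big\}\ge\exp\Big(-\frac{k\rho_j}{eR}\Big).$$

So $\|\theta\|_\infty\le2R/k$ with probability at least $e^{-k/e}$. We always have $\|\theta\|_1\le2R$. On this event,

$$\max_B\omega-\omega(x^*)\le2\|\theta\|_q\le2\|\theta\|_1^{1/q}\|\theta\|_\infty^{1/p}\le4k^{-1/p}R .$$

(b) Take $\lambda=d^{1/p}$, and let the $\xi_j$ be independent with density $e^{-|s|}/2$. Write $c_j=\rho_jv_j$ with $|v_j|\le1$, and put $\xi^*=\lambda x^*-v$. Maximizing over all of $\mathbb R^d$ gives

$$\max_B\omega-\omega(x^*)\le\frac1{2\lambda}\sum_j\rho_j(\xi_j-\xi_j^*)^2 .$$

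This is at most $\tau R$ on the cube $\|\xi-\xi^*\|_\infty\le t$. Since $\|\xi^*\|_1\le\lambda d^{1/q}+d=2d$, the density on that cube is at least $2^{-d}e^{-3d}$. The cube therefore has probability at least $(t/e^3)^d$. ∎

### B.3 Choice of parameters

Suppose first that $m^{1/(2d+2)}\le25$. Use Lemma 3.9(a) with $k=\lceil\ln m\rceil\ge\kappa$. Then $N\le(em)^{1/e}=O(\sqrt{m/k})$ and $\sqrt{m\tau}=2\sqrt m\,k^{-1/(2p)}$. Both are $O(F)$, because $\sqrt m\le25\,m^{d/(2d+2)}$.

Otherwise $d<\ln m$, so $\kappa=d$. Use Lemma 3.9(b) with $t=25\,m^{-1/(2d+2)}<1$. Then $\sqrt{m\tau}\le25F$. Since $e^3<25$,

$$N=(e^3/25)^d\,m^{d/(2d+2)}=O\big(d^{-1/2}m^{d/(2d+2)}\big)=O(F).$$

All implied constants are absolute, so Theorem 3.8 gives the upper bound in Theorem 3.5. ∎

## Appendix C. The lower bound in Theorem 3.5

### C.1 Proof of Lemma 3.10

Let $J_i$ be the smallest box containing $v_0,\dots,v_i$, and label every $h_i$ uncertain. If $h_{i-1}$ has the box $J_{i-1}-v_{i-1}$, the next pre-activation has the box $J_{i-1}-v_i$. Adjoining 0 gives $J_i-v_i$. The output thus has the box $J_{m-1}$.

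On $P(1)$, write $\hat M_i=h_i+\ell_i(x)$, so that the $i$-th pre-activation is $\hat M_{i-1}-\ell_i(x)$. The constraint $h\ge\sigma(z)$ implies $\hat M_i\ge M_i(x)$, with equality on true runs. The lower end of the $i$-th interval is therefore $-\delta_i$. By induction, its upper end is $\max_B(U_{i-1}-\ell_i)=u_i$. This is positive, since $U_{i-1}\ge M_{i-1}$.

The chord is increasing, so the largest $\hat M_i$ is obtained by taking $\hat M_{i-1}=U_{i-1}(x)$ and placing $h_i$ on the chord. Hence

$$U_i=(1-\eta_i)U_{i-1}+\eta_i(\ell_i+u_i),$$

which gives (1). ∎

Several running maxima placed side by side interact only through $x$, and each is feasible for every $x\in B$. For their sum, both the boxes and the functions $U_{m-1}$ therefore add.

### C.2 The factor $d^{1/p}$

Let $f(x)=\sum_j(\sigma(2x_j)-x_j)=\|x\|_1$, with $m-2$ layers of carriers in front. At $x=0$, LP-Full allows each summand to equal 1. Fast-Lip returns the box $[-1,1]^d$ in either order. Lemma 3.4(b), with $\Gamma=d$ and $L=d^{1/q}$, gives

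$$\alpha_p^{\rm RL}(m,d)\ge d^{1/p},\qquad \alpha_p^{\rm LR}(m,d)\ge d^{1/p}. \tag{7}$$

### C.3 Tangent planes of a rising paraboloid

Put

$$t=\tfrac19m^{-1/(2\kappa+2)},\qquad \tau=\tfrac14t^2\kappa^{-1/p},\qquad S=\sqrt{m\tau}=\tfrac1{18}\kappa^{-1/(2p)}m^{\kappa/(2\kappa+2)}.$$

Either $\kappa=d$, or $\kappa\ge\ln m$ and then $m^{\kappa/(2\kappa+2)}\ge\sqrt{m/e}$. In both cases $S\ge F/30$. If $S<36$, the lower bound follows from (7). Assume from now on that $S\ge36$.

**Tangent points.** Let $Z$ be a maximal subset of $[\frac12,1]^\kappa$ with pairwise Euclidean distances at least $t\sqrt\kappa$. Balls of that radius around $Z$ cover the cube, and each has volume at most $(\sqrt{2\pi e}\,t)^\kappa$. Hence $|Z|\ge(9t)^{-\kappa}$.

The set $Z\cup(-Z)$ has the same separation, and it has $N=2|Z|\ge36S$ points. List them as $\zeta^0,\zeta^1,\dots$, periodically with period $N$, alternating between $Z$ and $-Z$.

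**The affine functions.** Let $\rho_1=1$ and $s_1=\frac12$. For $2\le j\le\kappa$, let $\rho_j=1/\kappa$ and $s_j=\frac12\kappa^{-1/p}$. Define

$$\ell_i(x)=\sum_{j\le\kappa}\rho_j\Big(\zeta^i_jx_j-\tfrac12s_j(\zeta^i_j)^2\Big)+\frac{i\tau}N\qquad(0\le i<m).$$

Then $\|\rho\|_1\le2$, and

$$-\tfrac12\le\ell_i(0)\le m\tau/N\le S/36,\qquad \ell_0(0)\le0 .$$

The point $x^i=(s_j\zeta^i_j)_{j\le\kappa}$, padded with zeros, lies in $B$. For any index $n$,

$$\ell_i(x^i)-\ell_n(x^i)=\tfrac12\sum_j\rho_js_j(\zeta^i_j-\zeta^n_j)^2+\frac{(i-n)\tau}N .$$

Since $\rho_js_j\ge\frac12\kappa^{-1-1/p}$, the first term is at least $\tau$ whenever $\zeta^i\ne\zeta^n$. If $\zeta^i=\zeta^n$ and $n<i$, the second term is at least $\tau$. Thus $\delta_i\ge\tau$. At $x^{i-1}$ we have $\ell_{i-1}-\ell_i\ge\tau-\tau/N>0$, so Lemma 3.10 applies.

**Growth of the gap.** Let $G=\sum_{i=1}^{m-1}\eta_iA_i=U_{m-1}(0)-\ell_0(0)$. We have $A_i\le2\|\rho\|_1\le4$ and $U_{i-1}(0)\le G$. It follows that $u_i\le G+\frac92$, and so $\eta_i\ge\tau/(G+5)$.

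The first coordinates of $v_i$ and $v_{i+1}$ differ by at least 1. Hence

$$A_i+A_{i+1}\ge\|a_i-v_i\|_q+\|a_i-v_{i+1}\|_q\ge1 .$$

Summing over disjoint pairs of indices gives

$$G\ge\Big\lfloor\frac{m-1}2\Big\rfloor\frac\tau{G+5}\ge\frac{S^2}{4(G+5)},$$

so $G\ge S/2-5$. As $S\ge36$,

$$U_{m-1}(0)-M_{m-1}(0)\ge G-\tfrac12-S/36\ge S/4 .$$

**Using all coordinates.** Add the $d$ copies of this network obtained by shifting the input coordinates cyclically. The sum has gap $\Gamma\ge dS/4$. Its box lies in $[-2,2]^d$, so $L\le2d^{1/q}$. Lemma 3.4(b) gives

$$\alpha_p^{\rm RL}(m,d)\ge d^{1/p}S/8\ge d^{1/p}F/240 .\qquad∎$$

## Appendix D. Proof of Theorem 3.6 and Corollary 3.12

Let $\mu_0=2$ and $\mu_k=\mu_{k-1}+1/\mu_{k-1}$. Then $\mu_k^2=\mu_{k-1}^2+2+\mu_{k-1}^{-2}$, so $\mu_k^2\ge2k+4$. Summing the increments gives

$$2m+2\le\mu_{m-1}^2\le2m+2+\tfrac12\ln m\le\big(\sqrt{2m}+\tfrac34\big)^2. \tag{8}$$

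### D.1 Upper bound

Fix a labeling admissible at radius 1. For each quantity $y$ with box $J$, we maintain a vector $a\in J$ and an interval of length $E$ that contains $y-a\cdot x$ on $P(1)$. With the convention $0/0=0$, put

$$\Psi=E+\sum_j\frac{(a_j-c_j)^2}{\rho_j}.$$

We claim that $\Psi\le(\mu_k-1)R$ can be achieved for every activation in layer $k$.

Inputs and inactive neurons have $\Psi=0$, and active neurons change nothing. For $z=\sum_iw_ih_i+b$, take $a=\sum_iw_ia^i$ and $E=\sum_i|w_i|E^i$. The Cauchy–Schwarz inequality gives $\Psi\le\sum_i|w_i|\Psi^i$.

At an uncertain neuron in layer $k$, first enlarge the box. By Cauchy–Schwarz again,

$$\frac{(a_j-c'_j)^2}{\rho'_j}\le\frac{(a_j-c_j)^2}{\rho_j}+\frac{(c_j-c'_j)^2}{\rho'_j-\rho_j}\le\frac{(a_j-c_j)^2}{\rho_j}+\rho'_j-\rho_j .$$

The bound $\Psi\le(\mu_{k-1}-1)R$ is thus preserved. We drop the primes, so that now $|c_j|\le\rho_j$.

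On $P(1)$, the value $z$ lies in an interval $[l,u]$ of length $E+2\|a\|_1$. Take $\eta=0$ if $l\ge0$, take $\eta=1$ if $l<0$ and $u\le0$, and take $\eta=-l/(u-l)$ otherwise. In every case,

$$0\le h-(1-\eta)z\le\eta(1-\eta)(u-l).$$

For $h$ we may therefore use

$$a^{\rm new}=(1-\eta)a\in J,\qquad E^{\rm new}=(1-\eta^2)E+2\eta(1-\eta)\|a\|_1 .$$

We have the identity

$$\big((1-\eta)a_j-c_j\big)^2=(1-\eta)(a_j-c_j)^2+\eta c_j^2-\eta(1-\eta)a_j^2 .$$

Combining it with $c_j^2\le\rho_j^2$ and $2|a_j|-a_j^2/\rho_j\le\rho_j$ yields

$$\Psi^{\rm new}\le(1-\eta^2)\Psi+(2\eta-\eta^2)R\le\big(\mu_{k-1}-1+2\eta-\eta^2\mu_{k-1}\big)R\le(\mu_k-1)R .$$

This proves the claim.

At the output, use $|a_j-c_j|\le(a_j-c_j)^2/\rho_j+\rho_j/4$ and (2):

$$g(0)-\min_{P(1)}g\le E+\|a\|_1\le\Psi+\tfrac14R+\|c\|_1\le\big(\mu_{m-1}-\tfrac34\big)d^{1/p}L .$$

Now apply (8) and Lemma 3.4(a). ∎

### D.2 Lower bound

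Let $p=\infty$, and let $D$ be a power of two with $m\le D<2m$. We use $D$ of the inputs. Let $H_0,\dots,H_{m-1}\in\{\pm1\}^D$ be distinct rows of a Hadamard matrix, and put $\ell_i(x)=v_i\cdot x$ with $v_i=H_i/D$.

Any convex combination $a$ of $v_0,\dots,v_{i-1}$ is orthogonal to $H_i$ and has entries in $[-1/D,1/D]$. Hence

$$\|v_i-a\|_1=H_i\cdot(v_i-a)=1 .$$

This gives $A_i=1$ and $\delta_i\le\|v_i-v_0\|_1=1$. The function $\ell_i-M_{i-1}$ equals $1$ at $H_i$ and $-1$ at $H_0$. So Lemma 3.10 applies, with $\delta_i=1$.

The recursion (1) now reads $U_i(0)=U_{i-1}(0)+1/(U_{i-1}(0)+2)$, with $U_0(0)=0$. The gap is therefore $\Gamma=\mu_{m-1}-2$, which is at least $\sqrt{2m}-2$ by (8). The box lies in $[-1/D,1/D]^D$, so $L\le1$, and Lemma 3.4(b) applies.

The margin $g=\Gamma-M_{m-1}$ vanishes at $\Gamma H_0$, so the radius $\Gamma$ certified by Fast-Lip is exact. ∎

### D.3 Branch and bound

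Let $g$ be $\Gamma$ minus the average of $n$ copies of $M_{m-1}$ on disjoint inputs. As above, Fast-Lip certifies $r_0=\Gamma$.

Consider a node of the search tree at radius 2 with at most $n/2$ splits. In every copy containing a split, use the true run at $x=0$. It satisfies both sides of every split and contributes 0. In each remaining copy, LP-Full allows the value $2\Gamma$, by homogeneity. The node thus has a feasible point with $g\le0$. Every leaf must have depth greater than $n/2$, so there are at least $2^{n/2}$ leaves. ∎

## Appendix E. Proof of Theorem 3.11

The lower bound $d^{1/p}$ is (7).

### E.1 Upper bound

Fix a labeling admissible at radius 1. Left-to-right evaluation assigns an interval to each activation, with midpoint $\nu$ and radius $\varrho$. It also assigns an interval to each pre-activation, with midpoint $\nu'$ and radius $\varrho'$. The output has $\nu'=1$ and $\varrho'=0$. As row vectors,

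$$\nu^{(k-1)}=\nu'^{(k)}W^{(k)},\qquad \varrho^{(k-1)}=\varrho'^{(k)}|W^{(k)}| .$$

For an affine expression $y$, let $w(y)$ be the length of its range on $P(1)$. This is a seminorm. Define

$$V_k=w(\nu^{(k)}h^{(k)})+\sum_i\varrho^{(k)}_iw(h^{(k)}_i),\qquad V'_k=w(\nu'^{(k)}z^{(k)})+\sum_i\varrho'^{(k)}_iw(z^{(k)}_i).$$

The triangle inequality gives $V'_k\le V_{k-1}$. To obtain $V_k\le V'_k$, it suffices to show for each hidden neuron that

$$w(\nu h-\nu'z)+\varrho\,w(h)\le\varrho'\,w(z). \tag{9}$$

For active and inactive neurons, (9) is an equality.

At an uncertain neuron, the primed interval contains 0 and the unprimed interval. So $|\nu'|\le\varrho'$ and $|\nu-\nu'|+\varrho\le\varrho'$. Since

$$\nu h-\nu'z=(\nu-\nu')h+\nu'(h-z),$$

the left side of (9) is at most $\varrho'\big(w(h)+w(h-z)\big)$.

Let $[l,u]$ be the range of $z$. On the hull, $h\in[\sigma(l),\sigma(u)]$ and $h-z\in[\sigma(-u),\sigma(-l)]$. The lengths of these intervals add up to $u-l=w(z)$, which proves (9).

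Chaining the inequalities gives

$$g(0)-\min_{P(1)}g\le w(g)=V'_m\le V_0\le2\|\nu^{(0)}\|_1+2\|\varrho^{(0)}\|_1\le2d^{1/p}L .$$

Lemma 3.4(a) completes the proof. ∎

### E.2 The constant 2

Let $p=\infty$, fix $s>0$, and put $C_i=(1+s)^i$. We build networks with a distinguished neuron $X_i$ and a linear combination $Y_i$ of inputs and neurons. The combination $Y_i$ is accumulated through carriers. They will have three properties.

1. Both vanish on the true run at $x=0$, and $X_i$ has range $[0,1/C_i]$ on $P(1)$.
2. Some point of $P(1)$ has $X_i=0$ and $Y_i=\gamma_iC_i$.
3. For $t\ge0$, a left-to-right sweep started with coefficient $t$ on $Y_i$ and the interval $[-t,t]$ on $X_i$ returns $L\le tC_i$.

Start with $X_0=\sigma(x)$ and $Y_0=X_0-x$. The point $x=-1$ gives $\gamma_0=1$. The sweep assigns $[0,2t]$ to $X_0$ and $[-t,t]$ to $x$.

For the inductive step, take two copies $(X,Y)$ and $(X',Y')$ on disjoint inputs, and set

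$$z=X-sX',\qquad h=\sigma(z),\qquad X_{i+1}=\sigma(h-s/C_{i+1}),$$

$$Y_{i+1}=Y+sY'+2h-z-X_{i+1}.$$

The range of $z$ is $[-s/C_i,1/C_i]$. The range of $h$ is therefore $[0,1/C_i]$, and property 1 follows.

At $z=0$, the chord allows $h=s/C_{i+1}$, and we may then take $X_{i+1}=0$. This gives property 2, with $\gamma_{i+1}=\gamma_i+2s/C_{i+1}^2$.

In the sweep, $X_{i+1}$ receives $[-2t,0]$ and $h$ receives $[0,2t]$. Multiplication by $[0,1]$ changes neither interval. The first copy is then entered with $t$ on $Y$ and $[-t,t]$ on $X$. The second is entered with $st$ on $Y'$ and $[-st,st]$ on $X'$. This gives property 3.

Apply Lemma 3.4(b) to $f=Y_i$, which has $L\le C_i$ by property 3. The advantage is at least $\gamma_i$. As $i\to\infty$, $\gamma_i$ tends to $1+2/(2+s)$, and this tends to 2 as $s\to0$. ∎

## Appendix F. Proof of Proposition 3.13

A *gate* computes $\max(y,y')=y'+\sigma(y-y')$ with one ReLU and one carrier. A *block* maps a pair $(y,y')$ to a new pair in three layers:

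1. eight separate gates, each applied to $(y,y')$;
2. four gates, applied to disjoint pairs of those outputs;
3. two gates, again applied to disjoint pairs.

Apply $s$ blocks to $(x,-x)$, and let $f$ be the first output. Then $f(x)=|x|$.

**LP-Full.** Suppose that the range of a gate's input difference on $P(1)$ contains $[-T,T]$. When both inputs equal $a$, the hull allows any output in $[a,a+T/2]$.

Now suppose that the input difference of a block has such a range, and choose a feasible point with $y=y'=a$. The outputs of the first layer can independently take all values in $[a,a+T/2]$. The input differences of the second layer therefore have ranges containing $[-T/2,T/2]$. By the observation above, its outputs independently take all values in $[a,a+3T/4]$. In the same way, the outputs of the third layer independently take all values in $[a,a+9T/8]$.

Each block thus multiplies $T$ by $9/8$, starting from $T=2$. On $P(1)$, every gate's output is at least each of its inputs, and hence is nonnegative. It follows that

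$$\max_{P(1)}f\ge\Gamma:=2(9/8)^s .$$

For $g=\Gamma-f$, we conclude that $\beta_{\rm LP}\le1$.

**The gradient bound.** Under any activation pattern with the carriers active, each gate selects one of its inputs. So the derivative of $g$ with respect to any hidden activation is $0$ or $-1$, and its derivative with respect to $x$ is $\pm1$.

We argue by induction from the last layer. Suppose that the derivatives in all later layers have been shown to be nonpositive. Back-substitution then replaces each $\partial g/\partial z$ by $0$ or by $\partial g/\partial h$, which amounts to choosing an activation pattern. Each bound it computes is therefore the value of the derivative in question under some pattern. In particular, the derivatives in the current layer are also shown to be nonpositive.

At the input, the computed interval lies in $[-1,1]$. The Lipschitz bound is thus 1, and it certifies the radius $\Gamma\ge2(9/8)^s\beta_{\rm LP}$. ∎
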